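# Linearly constrained convex optimization with logarithmically many KKT factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a convex function with Lipschitz gradient subject to $Ax=b$, $x\ge 0$. The objective is accessed only through its gradient, and $A$ only through KKT systems with a diagonal leading block. A strictly feasible point, the Lipschitz constant $L$ and a bound $R$ on the distance from that point to a solution are assumed known. Let $\Lambda$ be a quantity logarithmic in $1/\varepsilon$ and in the initial data, and let $N=\sqrt{LR^2/\varepsilon}+\Lambda$. We give a deterministic method that, in exact arithmetic, finds a strictly feasible $\varepsilon$-solution with $O(N)$ gradients, $O(\Lambda)$ factorizations and $O(N+\sqrt n\,\Lambda)$ back-solves, plus $O(n)$ operations per back-solve. No condition number of $A$ appears in these bounds. Each outer iteration halves the error with one factorization, and changes only $O(\sqrt n)$ diagonal entries of the KKT matrix. Strongly convex, Hölder smooth and nonsmooth convex objectives are also covered.

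**Key words:** Linearly constrained optimization, KKT factorizations, accelerated gradient methods, operator splitting, worst-case complexity.

## 1 Introduction

Factorizing a sparse KKT matrix usually costs far more than solving a system with the factors. Martínez, Pilotta and Raydan [15] built a method around this fact for the problem

$$\text{Minimize } f(x)\ \text{ subject to } Ax=b,\ x\ge0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$. They keep one factorization over many gradient steps and move the bounds into an exponential penalty, having found that a logarithmic barrier cuts the steps short. They prove convergence, choose the refactorization schedule by experiment, and leave open how inner and outer accuracy should be balanced.

Their work raises a basic question. How many factorizations does (1) require if one also insists on the fastest possible gradient method? Without the bounds, one is enough. With the bounds, a projected gradient method must solve a quadratic program at every iteration, at least approximately [2]. An accelerated method that computes its $N$ projections by path-following has a worst-case bound of about $N\sqrt n$ factorizations.

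We show that logarithmically many factorizations suffice for convex $f$. Suppose that $\nabla f$ is $L$-Lipschitz, and that $L$, a strictly feasible point and a bound $R$ on its distance to a solution are given. With $\Lambda$ the logarithmic quantity in (13) and $N=\sqrt{LR^2/\varepsilon}+\Lambda$, accuracy $\varepsilon$ is reached at the following cost (Theorem 2).

| Operation | Total number |
|---|---|
| Gradients of $f$, all at strictly feasible points | $O(N)$ |
| KKT factorizations | $O(\Lambda)$ |
| Back-solves | $O(N+\sqrt n\,\Lambda)$ |
| Other arithmetic operations | $O(n(N+\sqrt n\,\Lambda))$ |

Apart from the additive logarithm, the number of gradients is the optimal one for unconstrained problems in high dimension [16]. The number of factorizations depends neither on $n$ nor on the conditioning of $A$.

Earlier methods achieve parts of this. The Hessian barrier algorithm [3] needs only gradients of $f$, but forms a new system at each iteration. The barrier method of Gatmiry and Mhammedi [6], for Lipschitz convex losses, inverts about $\sqrt{nT}$ Hessians over $T$ gradients when the logarithmic barrier is used. Accelerated ADMM [19] and the ADMM-based interior-point method [13] can keep a single matrix, but their bounds on the number of solves grow at least like $1/\varepsilon$. Computational gains from reusing factors in quadratic programming are reported in [1].

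For linear objectives, Karmarkar's partial updating [10] makes $O(n)$ rank-one changes per halving of the gap, where we make $O(\sqrt n)$. Dense linear programs can be solved very quickly with fast matrix multiplication [4, 21]. The method of [21] confines a long step to an $\ell_1$-ball of radius $O(n)$, and we use the same property of central points. Lee and Sidford [12] need about $\sqrt{\operatorname{rank}A}$ systems, with changing matrices. These results do not cover objectives known only through gradients.

Several of our ingredients are known. The inner step is a relaxed Douglas–Rachford step [5] applied to the logarithmic barrier, as in [13]. Adaptive penalty parameters appear in [8]. The gradient update is that of Joulani, Raj, György and Szepesvári [9], and one gradient serves several inner steps, as in Lan's sliding [11]. The contribution here is a rule for rescaling individual variables, together with one inequality that bounds the error, the rescalings and the shortened steps simultaneously.

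Section 2 describes the inner iteration and proves that inequality. Section 3 adds the gradient steps, and Section 4 gives the global result. Section 5 treats the linear algebra. Section 6 contains a lower bound on the number of back-solves, and Section 7 discusses limitations.

## 2 Inner iterations with an almost constant KKT matrix

We assume that $A$ has full row rank. A point is *strictly feasible* if $Ax=b$ and $x>0$. Norms are Euclidean. Products, quotients and absolute values of vectors are componentwise. All constants in $O(\cdot)$ are absolute.

Fix $c>0$, $h>0$ and a strictly feasible point $\bar x$, and put $\mu=1/3$ and $\rho=1/200$. The inner iteration maintains five vectors, initialized as

$$X=P=\sigma=\bar x,\qquad z=e=0. \tag{2}$$

Here $X$ accumulates the steps, $P$ is a reserve that keeps $X$ positive, and $\sigma$ scales the variables. The vector $z$ is the state of the splitting, and $e\ge0$ is a small correction. These vectors are carried over from one call to the next.

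**Algorithm 1.** *Inner steps of total duration $h$*

Let $g,v\in\mathbb R^n$ be given. Set $r\leftarrow h$.

**Step 1.** Define $\hat x,\hat s>0$ by $\hat x_i\hat s_i=\mu$ and $\hat x_i-\hat s_i=z_i/h$. Put $e_i^+=e_i$ if $z_i\ge0$ and $e_i^+=0$ otherwise, and put $e^-=e-e^+$.

**Step 2.** For $\tau\ge0$, let $d=d(\tau)$ solve

$$\begin{bmatrix}cI+\operatorname{diag}(\sigma)^{-2}&A^T\\ A&0\end{bmatrix}\begin{bmatrix}d\\ \psi\end{bmatrix}=\begin{bmatrix}\tau(cv-g)+\big(\tau(\hat x+\hat s)+e\big)/\sigma\\ \tau b\end{bmatrix}, \tag{3}$$

and let $\zeta(\tau)=d(\tau)/\sigma-\tau\hat x-e^+$. Both are affine in $\tau$, so two right-hand sides determine them.

**Step 3.** Let $\tau$ be the first of $r,r/2,r/4,\dots$ with $\|\zeta(\tau)\|\le\rho$. The step is *full* if $\tau=r$, and *short* otherwise.

**Step 4.** With $d=d(\tau)$ and $\zeta=\zeta(\tau)$, set

$$X\leftarrow X+d,\quad P\leftarrow P+\sigma(\zeta+e^+),\quad z\leftarrow z+\zeta,\quad e\leftarrow|\zeta|/20,\quad r\leftarrow r-\tau.$$

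**Step 5.** *Reset* every index $i$ with $|z_i|\ge1/40$, by setting $\sigma_i\leftarrow P_i$ and $z_i\leftarrow0$.

**Step 6.** If $r>0$, go to Step 1.

The matrix of (3) changes only at resets, and each reset changes one diagonal entry.

For the analysis, associate with each step the vector $p=\tau g+c(d-\tau v)+A^T\psi$. The first block row of (3) and the definition of $\zeta$ give

$$d/\sigma=\tau\hat x+\zeta+e^+,\qquad \sigma p=\tau\hat s-\zeta+e^-. \tag{4}$$

Since $A(d/\tau)=b$, every feasible $u$ satisfies

$$\langle p,\ d/\tau-u\rangle=\tau\,\langle g+c(d/\tau-v),\ d/\tau-u\rangle. \tag{5}$$

Number the steps $j=1,2,\dots$ consecutively from (2), across calls, allowing $g$ and $v$ to change between calls. After any finite number of steps, let $K$ be the number of resets so far, and put

$$\theta=\sum_j\tau_j,\qquad S=1/\bar x+\sum_jp_j,\qquad Z=\sum_j\frac{\|\zeta_j\|^2}{\tau_j},\qquad \Pi=\sum_j\frac{\langle d_j,p_j\rangle}{\tau_j}.$$

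**Lemma 1.** *Every step is well defined, and a short step has $\|\zeta\|\ge19\rho/40$. After each step, $\sigma$, $X$ and $S$ are positive, $AX=(1+\theta)b$, and*

$$X_iS_i\ge\mu\theta^2,\qquad i=1,\dots,n. \tag{6}$$

*Proof.* We argue by induction on the steps. If $\sigma>0$, the matrix of (3) is nonsingular. For $\tau=0$ we have $Ad=0$, so $\langle d,p\rangle=c\|d\|^2\ge0$. The vectors $e^+$ and $e^-$ have disjoint supports, so (4) turns this into $\|\zeta(0)\|^2\le\langle\zeta(0),e^--e^+\rangle$. Hence

$$\|\zeta(0)\|\le\|e\|\le\rho/20,$$

and Step 3 terminates. For a short step, $\zeta(\tau)=\frac12(\zeta(2\tau)+\zeta(0))$ and $\|\zeta(2\tau)\|>\rho$. Thus $\|\zeta(\tau)\|\ge19\rho/40$.

Fix a coordinate and drop its index. Put $\hat X=\sum_j\tau_j\sigma_j\hat x_j$ and $\hat S=\sum_j\tau_j\hat s_j/\sigma_j$, where $\sigma_j$ is the scale used in step $j$. By (4), $X=\hat X+P$. Define $Q=S-\hat S$. Let $E^+$ and $E^-$ be the sums of the values of $e^+$ and $e^-$ used since the last reset of this coordinate, or since (2) if there was none. We claim that

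$$P=\sigma(1+z+E^+),\qquad Q\ge(1-z+E^-)/\sigma. \tag{7}$$

This holds initially, and Step 4 preserves it by (4).

At a reset, $0.025\le|z|\le0.03$. The value $z$ is the sum of the values of $\zeta$ since the previous reset. Each of these, except the last, has contributed $|\zeta|/20$ to $E^++E^-$. Therefore $E^++E^-\ge(|z|-\rho)/20\ge0.001$, and

$$(1+z+E^+)(1-z+E^-)\ge1-z^2+(1-|z|)(E^++E^-)\ge1-0.0009+0.00097>1.$$

So $P>0$ and $Q\ge1/P$, which is (7) after the reset.

By (7), $P$ and $Q$ are always positive. Hence $X>\hat X$ and $S>\hat S$, and the Cauchy–Schwarz inequality gives $\hat X\hat S\ge(\sum_j\tau_j\sqrt\mu)^2$. This proves (6). Finally, $AX=(1+\theta)b$ because $Ad_j=\tau_jb$. $\square$

The next lemma shows that every reset and every short step lowers the bound on $\Pi$ by a multiple of $1/h$.

**Lemma 2.** *After any finite number of steps,*

$$\Pi\le\frac{41}{40}\,n\mu\theta-\frac Z3-\frac K{3200\,h}. \tag{8}$$

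*Moreover, each call of Algorithm 1 ends after finitely many steps.*

*Proof.* Multiply the two equations (4) in one coordinate. If $z\ge0$, then

$$\frac{dp}\tau=\tau\mu-\frac{z\zeta}h-\frac{\zeta^2}\tau+e\hat s-\frac{e\zeta}\tau.$$

If $z<0$, the last two terms are replaced by $e\hat x+e\zeta/\tau$. In both cases $e$ multiplies $\min\{\hat x,\hat s\}\le\sqrt\mu$. Also, $-2z\zeta=z^2-(z+\zeta)^2+\zeta^2$ and $\tau\le h$. Summing over the coordinates gives

$$\frac{\langle d,p\rangle}\tau\le n\mu\tau+\frac{\|z\|^2-\|z+\zeta\|^2}{2h}-\frac{\|\zeta\|^2}{2\tau}+\sqrt{n\mu}\,\|e\|+\frac{\|e\|\,\|\zeta\|}\tau. \tag{9}$$

We now sum (9) over the steps. Write $Z_j=\|\zeta_j\|^2/\tau_j$, and recall that $e_1=0$ and $\|e_j\|=\|\zeta_{j-1}\|/20$.

The second term telescopes, and each reset removes at least $1/1600$ from $\|z\|^2$. Its sum is therefore at most $-K/(3200h)$.

The fourth term is at most $(n\mu\tau_{j-1}+Z_{j-1})/40$. Its sum is at most $(n\mu\theta+Z)/40$.

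For a short step, $\|e_j\|\le\rho/20\le\frac2{19}\|\zeta_j\|$, so the last term is at most $\frac2{19}Z_j$. For a full step, $\tau_j\ge\tau_{j-1}$. Indeed, either $\tau_j=h$, or the preceding step was short and used at most half of the remaining time. The last term is then at most $(Z_j+Z_{j-1})/40$. Its sum over all steps is at most $(\frac2{19}+\frac1{40})Z$.

Since $\frac12-\frac1{40}-\frac2{19}-\frac1{40}>\frac13$, we obtain (8).

Suppose that some call has infinitely many steps. All of them are short and $\theta$ stays bounded, so $Z\to\infty$ and $\Pi\to-\infty$. On the other hand, $w\mapsto\langle g+c(w-v),w-\bar x\rangle$ is bounded below. By (5) with $u=\bar x$, the quantity $\Pi-\langle S-1/\bar x,\bar x\rangle$ is then bounded below. Since $S>0$, this is a contradiction. $\square$

## 3 Adding the gradient steps

Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $f^*$ be the optimal value of (1), which we assume is attained. If $f$ is not differentiable, $\nabla f(x)$ denotes a chosen subgradient.

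**Assumption 1.** *There are $L>0$ and $\delta\ge0$ such that, for all strictly feasible $x$ and $y$,*

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2-\delta.$$

This holds whenever

$$f(y')\le f(y)+\langle\nabla f(y),y'-y\rangle+\frac L2\|y'-y\|^2+\delta\qquad\text{for all }y,y'\in\mathbb R^n. \tag{10}$$

To see this, take $y'=y-(\nabla f(y)-\nabla f(x))/L$ and bound $f(y')$ below by the linearization at $x$. In particular, Assumption 1 holds with $\delta=0$ if $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

**Algorithm 2.** *One outer iteration*

Let a strictly feasible $\bar x$, a vector $v_0$, numbers $\varepsilon,R>0$ and an integer $q\ge1$ be given.

**Step 1.** Put $F=(n/\varepsilon)f$, $c=nq/R^2$, $J=\lceil\sqrt n/q\rceil$ and $h=1/(qJ)$. Initialize (2), and set $t_0=1$, $x_0=\bar x$ and $g_0=\nabla F(x_0)$.

**Step 2.** For $k=1,\dots,48q$, call Algorithm 1 $J$ times with $g=g_{k-1}$ and $v=v_{k-1}$, and then set

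$$t_k=1+k/q,\qquad x_k=X/t_k,\qquad w_k=q\,(t_kx_k-t_{k-1}x_{k-1}),$$

$$g_k=\nabla F(x_k),\qquad v_k=w_k-(g_k-g_{k-1})/c.$$

**Step 3.** Return $x_{48q}$.

By Lemma 1, every $x_k$ is strictly feasible. The following lemma is the central result. It shows that an outer iteration halves the error and also restores the centrality needed by the next one.

**Lemma 3.** *Let Assumption 1 hold with $q^2\ge LR^2/\varepsilon$ and $\delta\le\varepsilon/(5000q)$. Suppose that $f(\bar x)-f^*\le\varepsilon$, and that some feasible $u$ satisfies*

$$f(u)-f^*\le\frac\varepsilon{50},\qquad\|u-v_0\|\le R,\qquad\sum_{i=1}^n\frac{u_i}{\bar x_i}\le4n.$$

*Then the output $x$ of Algorithm 2 satisfies*

$$f(x)-f^*\le\frac\varepsilon2,\qquad\sum_{i=1}^n\frac{u_i}{x_i}\le2n.$$

*The algorithm uses $48q+1$ gradients, $O(q+\sqrt n)$ inner steps and trial values of $\tau$, and $O(\sqrt n)$ resets.*

*Proof.* Put $a=1/q$, $\gamma=ca=n/R^2$ and $y_k=g_k-g_{k-1}$. Consider the inner steps taken for a given $k$. Their durations sum to $a$, and $w_k$ is the average of the points $d_j/\tau_j$ with weights $\tau_j/a$. Let

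$$I_k=\sum_j\langle p_j,\ d_j/\tau_j-u\rangle,$$

the sum being over these steps. The map $w\mapsto\langle g+c(w-v),w-u\rangle$ is convex, so (5) and Jensen's inequality give

$$I_k\ge\langle ag_{k-1}+\gamma(w_k-v_{k-1}),\,w_k-u\rangle=\langle ag_k+\gamma(v_k-v_{k-1}),\,w_k-u\rangle.$$

We have

$$2\langle v_k-v_{k-1},w_k-u\rangle=\|v_k-u\|^2-\|v_{k-1}-u\|^2+\|w_k-v_{k-1}\|^2-\|w_k-v_k\|^2.$$

Moreover, $\gamma\|w_k-v_k\|^2=R^2\|y_k\|^2/(nq^2)\le\varepsilon\|y_k\|^2/(nL)$. Hence

$$I_k\ge a\langle g_k,w_k-u\rangle+\frac\gamma2\big(\|v_k-u\|^2-\|v_{k-1}-u\|^2\big)-\frac\varepsilon{2nL}\|y_k\|^2. \tag{11}$$

Convexity and Assumption 1 give

$$F(x_k)-F(u)\le\langle g_k,x_k-u\rangle,$$

$$F(x_k)-F(x_{k-1})\le\langle g_k,x_k-x_{k-1}\rangle-\frac\varepsilon{2nL}\|y_k\|^2+\frac{n\delta}\varepsilon.$$

Multiply these by $a$ and $t_{k-1}$ respectively, and add. Use $t_{k-1}\ge1$, the identity $a(x_k-u)+t_{k-1}(x_k-x_{k-1})=a(w_k-u)$, and (11). We find that

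$$V_k=t_k\big(F(x_k)-F(u)\big)+\frac\gamma2\|v_k-u\|^2$$

satisfies $V_k\le V_{k-1}+I_k+t_{k-1}n\delta/\varepsilon$.

At the end of the algorithm, $\theta=48$ and $t_{48q}=49$. We also have

$$V_0\le\frac{3n}2,\qquad\sum_kI_k=\Pi-\langle S,u\rangle+\sum_i\frac{u_i}{\bar x_i},\qquad\sum_k\frac{t_{k-1}n\delta}\varepsilon\le\frac{48\cdot49}{5000}\,n\le\frac n2.$$

Summing over $k$ and applying (8), with $\mu\theta=16$, yields

$$49\big(F(x)-F(u)\big)+\langle S,u\rangle+\frac Z3+\frac K{3200h}\le22.4\,n. \tag{12}$$

The last three terms on the left are nonnegative. Therefore $f(x)-f^*\le(22.4/49+1/50)\varepsilon<\varepsilon/2$.

Since $x$ is feasible, $F(x)-F(u)\ge-n/50$. Each of those three terms is thus at most $24n$. By (6),

$$\sum_i\frac{u_i}{x_i}=49\sum_i\frac{u_i}{X_i}\le\frac{49}{\mu\theta^2}\langle S,u\rangle\le\frac{49\cdot24}{768}\,n<2n.$$

For the counts, note that $\sqrt n\le1/h\le q+\sqrt n$. There are $48/h$ full steps, and $K=O(nh)=O(\sqrt n)$. A short step with $l\ge1$ halvings has $\tau\le2^{-l}h$, so it contributes at least $2^l(19\rho/40)^2/h$ to $Z\le72n$. The short steps and their halvings therefore number $O(nh)=O(\sqrt n)$. $\square$

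## 4 Global convergence and complexity

Let $x^0$ be strictly feasible, let $x^*$ solve (1), and let $R>0$ satisfy $R\ge\|x^0-x^*\|$. Let $G$ bound $\|\nabla f\|$ on the ball of radius $5R$ around $x^0$. For an $L$-Lipschitz gradient, one can take $G=\|\nabla f(x^0)\|+5LR$. For a tolerance $\varepsilon>0$, define

$$\Lambda=\log_2\Big(2+\frac{GR}\varepsilon\Big)+\log_2\Big(2+\frac R{\min_ix^0_i}\Big). \tag{13}$$

We consider three classes of convex functions on $\mathbb R^n$, each with known constants.

**(a)** $\nabla f$ is $L$-Lipschitz. Put $N=\Lambda+\sqrt{LR^2/\varepsilon}$.

**(b)** In addition, $f$ is $\lambda$-strongly convex. Put $N=\Lambda+\sqrt{L/\lambda}\,\log_2(2+\lambda R^2/\varepsilon)$.

**(c)** $\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\beta$ for some $M>0$ and $\beta\in[0,1]$. Put $N=\Lambda+(MR^{1+\beta}/\varepsilon)^{2/(1+3\beta)}$. The case $\beta=0$ includes nonsmooth Lipschitz functions.

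**Algorithm 3.** *Outer scheme*

**Step 1.** Set $\bar x\leftarrow x^0$ and $J_0=\lceil\log_2(1+R/\min_ix_i^0)\rceil$. Replace $\bar x$, $J_0$ times in succession, by the output of Algorithm 2 for the objective $f_0(x)=\frac12\|x-x^0\|^2$. Use tolerance $25R^2$, radius $R$, $v_0=x^0$ and $q=1$.

**Step 2.** Set $\eta\leftarrow6R\|\nabla f(\bar x)\|$.

**Step 3.** If $\eta\le\varepsilon$, return $\bar x$.

**Step 4.** Put $v_0=x^0$ and $R'=R$. In case (b), if $2\eta/\lambda<R^2$, put $v_0=\bar x$ and $R'=\sqrt{2\eta/\lambda}$ instead. Choose

$$q=\big\lceil\sqrt{LR'^2/\eta}\,\big\rceil\ \text{ in cases (a) and (b)},\qquad q=\big\lceil10^4(MR^{1+\beta}/\eta)^{2/(1+3\beta)}\big\rceil\ \text{ in case (c)}.$$

**Step 5.** Replace $\bar x$ by the output of Algorithm 2 for $f$, with tolerance $\eta$ and radius $R'$. Set $\eta\leftarrow\eta/2$ and go to Step 3.

**Theorem 1.** *In each of the cases (a)–(c), Algorithm 3 returns a strictly feasible $\bar x$ with $f(\bar x)-f^*\le\varepsilon$. It performs $O(\Lambda)$ outer iterations, each with $O(\sqrt n)$ resets. In total it uses $O(N)$ gradients of $f$, and $O(N+\sqrt n\,\Lambda)$ inner steps and trial values of $\tau$.*

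*Proof.* For $j=0,\dots,J_0$, define the feasible points $u^j=x^0+2^{j-J_0}(x^*-x^0)$. The choice of $J_0$ gives $u^0\le2x^0$. Also,

$$u^{j+1}=2u^j-x^0\le2u^j,\qquad\|u^j-x^0\|\le R,\qquad f_0(u^j)\le25R^2/50.$$

The optimal value for $f_0$ is zero. We claim that, after $j$ calls in Step 1,

$$\sum_i\frac{u_i^j}{\bar x_i}\le2n,\qquad f_0(\bar x)\le\frac{25R^2}2.$$

This is true for $j=0$. If it is true for $j<J_0$, then $\sum_iu_i^{j+1}/\bar x_i\le4n$, and Lemma 3 with $u=u^{j+1}$ proves it for $j+1$.

Since $u^{J_0}=x^*$, Step 1 ends with $\sum_ix_i^*/\bar x_i\le2n$ and $\|\bar x-x^0\|\le5R$. By convexity, the value of $\eta$ in Step 2 satisfies $f(\bar x)-f^*\le\eta\le6GR$.

We now apply Lemma 3 repeatedly with $u=x^*$. The condition $\|x^*-v_0\|\le R'$ holds by assumption or, in case (b), because $\frac\lambda2\|\bar x-x^*\|^2\le f(\bar x)-f^*\le\eta$. In cases (a) and (b) we take $\delta=0$.

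In case (c) we take $\delta=\eta/(5000q)$ and use the standard reduction of [17]. For $s\ge0$, distinguishing whether $Ms^{1+\beta}\le\delta$ gives

$$Ms^{1+\beta}\le\frac L2s^2+\delta,\qquad L=2M^{2/(1+\beta)}\delta^{-(1-\beta)/(1+\beta)}.$$

Hence (10) holds with this $L$, and the choice of $q$ gives

$$\frac{LR^2}\eta\le10^4\,q^{(1-\beta)/(1+\beta)}\Big(\frac{MR^{1+\beta}}\eta\Big)^{2/(1+\beta)}\le q^2.$$

Thus $f(\bar x)-f^*\le\eta$ and $\sum_ix_i^*/\bar x_i\le2n$ hold at every visit to Step 3. There are $O(\Lambda)$ outer iterations.

It remains to check that $\sum q=O(N)$. Rounding up contributes $O(\Lambda)$. In cases (a) and (c), the unrounded values form a geometric progression whose last term has $\eta>\varepsilon$. In case (b), the terms with $\eta\ge\lambda R^2/2$ sum to $O(\sqrt{L/\lambda})$. There are $O(\log(2+\lambda R^2/\varepsilon))$ other terms, each equal to $\sqrt{2L/\lambda}$. The counts now follow from Lemma 3. $\square$

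## 5 Implementation features

We count exact arithmetic operations, comparisons and square roots. A *factorization* prepares a matrix

$$\mathcal K=\begin{bmatrix}B&A^T\\ A&0\end{bmatrix},\qquad B\text{ diagonal and positive definite},$$

and a *back-solve* applies $\mathcal K^{-1}$ to one vector. Any exact solver may be used.

**Theorem 2.** *Under the hypotheses of Theorem 1, Algorithm 3 can be implemented with*

- *$O(N)$ gradients of $f$, all at strictly feasible points;*
- *$O(\Lambda)$ factorizations;*
- *$O(N+\sqrt n\,\Lambda)$ back-solves;*
- *$O(n(N+\sqrt n\,\Lambda))$ further operations.*

*It needs $O(n)$ storage besides the factors, and no other access to $A$.*

*Proof.* We use Schur-complement updating, as in [7]. At the start of an outer iteration, factorize the matrix $\mathcal K_0$ of (3) with $\sigma=\bar x$. Let $W$ be the leading $n\times n$ block of $\mathcal K_0^{-1}$, which is never formed.

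Later in that outer iteration, the leading block of the current matrix $\mathcal K$ differs from that of $\mathcal K_0$ by $UDU^T$. Here $U$ consists of the $k=O(\sqrt n)$ columns of the identity whose indices have been reset, and $D$ is diagonal. Put $C=I+U^TWUD$. This $k\times k$ matrix is nonsingular, because $\det C=\det\mathcal K/\det\mathcal K_0$.

Let $d^0$ and $d$ be the primal parts of the solutions with $\mathcal K_0$ and $\mathcal K$ for the same right-hand side. Then

$$U^Td=C^{-1}U^Td^0,\qquad d=d^0-WUD\,(U^Td).$$

If $C^{-1}$ is stored, one system costs two back-solves and $O(n+k^2)=O(n)$ operations.

When an index is reset for the first time, one back-solve gives the new row and column of $U^TWU$. Append a zero to $D$. The enlarged $C$ is block triangular, so its inverse is obtained in $O(k^2)$ operations. Changing one entry of $D$ is a rank-one change of $C$, and the Sherman–Morrison formula updates $C^{-1}$ in $O(k^2)$ operations. Every intermediate matrix corresponds to a positive definite $B$ and is therefore nonsingular.

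Each inner step, trial value of $\tau$ and reset thus costs $O(1)$ back-solves and $O(n)$ operations. Theorem 1 completes the proof. $\square$

### Remarks

1. Suppose that a back-solve costs at least $n$ operations, and that a factorization costs at least as much as $\sqrt n$ back-solves. Then all the linear algebra for (1) costs as much as $O(\Lambda)$ factorizations and $O(N)$ back-solves. The same problem without bounds, solved by an accelerated gradient method, uses one factorization and $O(N)$ back-solves.

2. Suppose that $A$ has a bounded number of nonzeros per column and that the sparsity graph of the normal matrices $AB^{-1}A^T$ is planar. Nested dissection [14] factorizes them in $O(n^{3/2})$ operations, and a back-solve takes $O(n\log n)$. Apart from the gradients, the total work is $O((n^{3/2}\Lambda+nN)\log n)$. The objective may couple all the variables.

3. An affordable part of the Hessian can be kept in the KKT matrix. Let the objective be $f+\varphi$, where $\varphi(x)=\frac12x^THx$ with $H$ positive semidefinite. Add $(n/\varepsilon)H$ to the leading block of (3), and $(n/\varepsilon)Hd$ to $p$. Lemmas 1 and 2 remain valid. In the proof of Lemma 3, with $w=d_j/\tau_j$, use $\langle Hw,w-u\rangle\ge\varphi(w)-\varphi(u)$ and $t_k\varphi(x_k)\le t_{k-1}\varphi(x_{k-1})+\sum_j\tau_j\varphi(d_j/\tau_j)$. Theorem 2 then holds with $B$ no longer diagonal. The smoothness constants refer to $f$ alone, while $G$ and Step 2 of Algorithm 3 use the gradient of $f+\varphi$.

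## 6 A lower bound

In high dimension, the term $\sqrt{LR^2/\varepsilon}$ cannot be removed from the number of gradients [16, 18]. It cannot be removed from the number of back-solves either. The proof is a resisting-oracle argument of the kind used in [16, 20].

Consider a deterministic method that knows $L$, $R$ and $x^0$. It may evaluate $f$ and $\nabla f$ anywhere. Its only access to $A$ is to request the minimizer of $\frac12d^TBd+\langle r,d\rangle$ subject to $Ad=0$, for any positive definite $B$ and any $r$. System (3) takes this form after subtracting $\tau x^0$ from $d$.

**Proposition 1.** *Suppose that the method makes at most $k$ such requests and at most $k'$ evaluations, and that $n\ge k'+3k+4$. Then there is an instance of case (a) on which its output $x$ is infeasible or satisfies*

$$f(x)-f^*\ge\frac{LR^2}{4(k+1)(2k+3)}.$$

*Proof.* Let $x^0=2R\,(1,\dots,1)^T$ and $\omega=R/\sqrt{2k+3}$. For orthonormal vectors $u_1,\dots,u_{2k+3}$, put $\xi_i=\langle u_i,x-x^0\rangle$. Take the equality constraints $\xi_{2j-1}=\xi_{2j}$ for $j=1,\dots,k+1$, and the objective

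$$f(x)=\frac L4\Big[(\xi_1-\omega)^2+\sum_{j=1}^{k+1}(\xi_{2j}-\xi_{2j+1})^2\Big].$$

Its gradient is $L$-Lipschitz. The point $x^0+\omega\sum_iu_i$ is feasible, lies at distance $R$ from $x^0$, and has value zero.

We choose the vectors as the method runs, starting with $u_1$. Each new vector is orthogonal to the earlier ones, to all answers $d$ already given, and to $x-x^0$ for all points $x$ already evaluated. At the $j$-th request, choose $u_{2j}$, answer using only the first $j$ constraints, and then choose $u_{2j+1}$.

Each answer satisfies all later constraints, so it is also the minimizer for the full matrix $A$. Likewise, the terms of $f$ involving vectors not yet chosen vanish at the evaluated points, together with their gradients.

When the method stops, choose the remaining vectors orthogonal also to $x-x^0$, where $x$ is the output. The dimension permits all these choices. If $x$ is feasible, then $\xi_{2k+1}=\xi_{2k+2}=0$, and

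$$(\omega-\xi_1)+\sum_{j=1}^k(\xi_{2j}-\xi_{2j+1})=\omega.$$

The Cauchy–Schwarz inequality gives $f(x)\ge L\omega^2/(4(k+1))$. $\square$

## 7 Final remarks

For convex objectives, the design of [15], with many cheap gradient steps per factorization, admits a worst-case guarantee. One factorization per halving of the error is enough, and inner and outer accuracy can be balanced in advance. Our method differs from theirs in using prescribed steplengths and a splitting of the barrier, in place of spectral steps and an exponential penalty. The feasibility difficulty they met is avoided because only the accumulated point $X$ has to stay positive. The individual points $d_j/\tau_j$ may violate the bounds.

The results have limits. They require convexity, a strictly feasible starting point, known constants and exact arithmetic. The absolute constants are large, and we report no numerical experiments. We do not prove that the $\Lambda$ factorizations or the term $\sqrt n\,\Lambda$ are necessary.

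Two questions seem especially worthwhile. The first is whether $\sqrt n$ can be replaced by $\sqrt m$, as it can for linear objectives [12], while keeping the number of factorizations polylogarithmic. The second is whether any comparable saving is possible for nonconvex objectives.
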